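\documentclass[pre,onecolumn,floatfix]{revtex4}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem*{Thm}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Prop}{Proposition}
\newtheorem{Cla}{Claim}
\newtheorem*{Rem}{Remark}

\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Past}{\overleftarrow{X}}
\newcommand{\Future}{\overrightarrow{X}}
\newcommand{\States}{\mathcal{S}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\hmu}{h_\mu}

\begin{document}

\title{Infinite Excess Entropy from the Steps of a Birth--Death Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the theorem of Travers and Crutchfield that an
invariant, unifilar hidden Markov model with countably many states can generate
an ergodic, finite-alphabet process of infinite excess entropy. The hidden chain
is a nearest-neighbor walk on the nonnegative integers, chosen to have a
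stationary distribution of infinite entropy, and the output is its sequence of
steps. The current position can be computed from the past steps and also from
the future steps, so the excess entropy equals the entropy of the position. The
same argument covers their nonergodic example.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:Introduction}

The \emph{excess entropy} $\EE$ of a stationary process $(X_t)$ measures how much
information its past $\Past = \ldots X_{-2} X_{-1}$ shares with its future
$\Future = X_0 X_1 \ldots$\,. A process with $\EE = \infty$ is called
\emph{infinitary}; Ref.~\cite{CF} surveys the subject. No hidden Markov model
(HMM) with finitely many states generates such a process. Travers and
Crutchfield \cite{TC} showed that countably many states suffice, even if the
hidden chain is required to be stationary. In the terminology recalled in
Sec.~\ref{sec:Background}, their result is the following.

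\begin{Thm}
There exist invariant, unifilar, countable-state HMMs over finite alphabets whose
output processes have $\EE = \infty$. One such HMM has nonergodic output. Another
is exact and has ergodic output.
\end{Thm}

The ergodic case is the substantial one. The example in Ref.~\cite{TC}, the
Branching Copy Process, descends a binary tree and then repeats the path it took.
Its analysis rests on an entropy-rate formula for exact HMMs and on six claims
that bound how fast the finite-length approximations to the entropy rate
converge. The simplest later argument we know is D\k{e}bowski's
\cite[Example 3]{Deb}. His process writes the binary expansion of a random
integer twice, with a spacer of matching length in between. When the time origin
falls inside a spacer, the integer can be decoded from either side, and the
entropy of the resulting auxiliary variable bounds $\EE$ from below. This also
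yields growth rates for the mutual information between blocks, but the HMM he
gives is not unifilar. Divergent excess entropy has been found in fractal renewal
processes as well \cite{MC}, though only when the mean time between events is
infinite.

The proof given here needs no copying, encoding, or auxiliary variable, and no
entropy rate. We let a positive recurrent walk on $\{0,1,2,\ldots\}$ output its
own steps. Its position is the sum of the steps taken since it last paused at the
origin. It is also minus the sum of the steps it will take before it next pauses
there. Past and future therefore share the entire hidden state, and $\EE$ is the
entropy of the stationary distribution, which we are free to make infinite.
Unifilarity and exactness are immediate from the construction.

The principle behind this is not new. A variable computable from each of two
sources is common information in the sense of G\'acs and K\"orner \cite{GK}, and
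such variables drive the lower bounds of Ref.~\cite{Deb}. Processes whose
predictive state is determined by the future are the \emph{$0$-cryptic} processes
of Mahoney, Ellison, and Crutchfield, who note that their excess entropy equals
their state entropy \cite[Cor.~8]{MEC}. The height of a lattice path at a cut
plays a similar role in the entanglement entropy of the Motzkin spin chain
\cite{BCMNS}. What we add is the observation that a birth--death chain reduces
the ergodic case of the theorem to this principle.

The proof of the theorem consists of Sec.~\ref{sec:Constructions} and the few
lines of App.~\ref{app:A}. Appendix~\ref{app:B}, which is independent of the
rest, gives a short treatment of the Branching Copy Process itself.

\section{Background}
\label{sec:Background}

\subsection{Excess Entropy}

Write $\Past^t = X_{-t} \ldots X_{-1}$ and $\Future^t = X_0 \ldots X_{t-1}$.
Logarithms are to base $2$.

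\begin{Def}
The \emph{excess entropy} of a stationary process $(X_t)_{t \in \mathbb{Z}}$ over
a finite alphabet is the nondecreasing limit
\begin{align}
\EE = \lim_{t \to \infty} I[\Past^t ; \Future^t] \in [0,\infty] ~.
\end{align}
\end{Def}

\subsection{Hidden Markov Models}

We use the edge-emitting models of Ref.~\cite{TC}.

\begin{Def}
An \emph{invariant, countable-state HMM} consists of a countable set $\States$, a
finite alphabet $\XX$, nonnegative $\States \times \States$ matrices $T^{(x)}$,
$x \in \XX$, whose sum $T$ is stochastic, and a probability distribution $\pi$ on
$\States$ with $\pi T = \pi$.
\end{Def}

All HMMs below are of this kind. From state $\sigma$, the model moves to
$\sigma'$ and emits $x$ with probability $T^{(x)}_{\sigma\sigma'}$. This defines a
stationary process $(S_t,X_t)_{t \in \mathbb{Z}}$ in which $S_t$ has law $\pi$ and
$X_t$ is emitted on the move from $S_t$ to $S_{t+1}$. Given $S_0$, the past and
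future outputs are independent.

\begin{Def}
An HMM is \emph{unifilar} if the current state and the emitted symbol determine
the next state. It is \emph{exact} if almost every future has a finite prefix $w$
that determines the state reached after it:
$H[S_{|w|} \,|\, \Future^{|w|} = w] = 0$.
\end{Def}

We use two textbook facts about ergodicity \cite[Sec.~6.1]{Dur}. An irreducible
countable-state Markov chain, run from a stationary probability distribution, is
ergodic. And if $(S_t)$ is stationary and ergodic, then so is
$(\varphi(S_t,S_{t+1}))$ for any function $\varphi$.

Both of our examples have the following property.

\begin{Def}
An HMM is \emph{readable from both sides} if there are maps
$f_t, g_t : \XX^t \to \States$ such that
\begin{align}
\lim_{t \to \infty} \PP\big( f_t(\Past^t) = S_0 = g_t(\Future^t) \big) = 1 ~.
\end{align}
\end{Def}

\begin{Prop}
\label{prop:Readable}
If an HMM is readable from both sides, then $\EE = H[\pi]$, whether this entropy
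is finite or infinite.
\end{Prop}

This is the data processing inequality together with $I[S_0;S_0] = H[\pi]$. The
passage to the limit is written out in App.~\ref{app:A}.

\section{Constructions}
\label{sec:Constructions}

It remains to find unifilar HMMs that are readable from both sides and have
$H[\pi] = \infty$. Disjoint cycles give a nonergodic one, and a half-line gives
an ergodic one.

\subsection{Mixture of Cycles: The nonergodic case}

This example is the Heavy-Tailed Periodic Mixture of Ref.~\cite{TC}. We recover
its period from both sides as in Ref.~\cite{Deb}. The states are the pairs $(i,j)$
with $i \geq 2$ and $1 \leq j \leq i$. For $j < i$, state $(i,j)$ emits $1$ and
moves to $(i,j+1)$. State $(i,i)$ emits $0$ and moves to $(i,1)$. Put
$\pi_{ij} = b/(i^2 \log^2 i)$, with $b$ a normalizing constant. The model is
unifilar, and it is invariant because $\pi$ is constant on each cycle.

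\begin{Prop}
\label{prop:Cycles}
The output of this HMM is nonergodic and has $\EE = \infty$.
\end{Prop}

\begin{proof}
The period of the output is shift-invariant and not almost surely constant, so
the process is not ergodic. If $S_0 = (i,j)$ and $t \geq 2i$, then each of
$\Past^t$ and $\Future^t$ contains two $0$s, and the spacing of consecutive $0$s
reveals $i$. Each word also reveals $j$, since the first ends with exactly $j-1$
ones and the second begins with exactly $i-j$ ones. So the HMM is readable from
both sides. As $\pi_{ij} \leq 1/i$, Prop.~\ref{prop:Readable} gives
\begin{align*}
\EE = H[\pi] \geq \sum_{i,j} \pi_{ij} \log i
    = \sum_{i \geq 2} \frac{b}{i \log i} = \infty ~.
\end{align*}
\end{proof}

\subsection{Step Process: The ergodic case}

Take $\States = \{0,1,2,\ldots\}$ and $\XX = \{-1,0,+1\}$. For $n \geq 0$ let
\begin{align}
a_n = \frac{c}{(n+2)\log^2(n+2)} ~, \qquad \pi_n = a_n + a_{n+1} ~.
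\end{align}
The weights $a_n$ are summable, so we may choose $c > 0$ to make
$\sum_n \pi_n = 1$. The nonzero transition probabilities are
\begin{align}
T^{(+1)}_{n,n+1} = \frac{a_{n+1}}{\pi_n} \quad (n \geq 0) ~, \qquad
T^{(-1)}_{n,n-1} = \frac{a_n}{\pi_n} \quad (n \geq 1) ~, \qquad
T^{(0)}_{0,0} = \frac{a_0}{\pi_0} ~.
\end{align}
This is the usual random walk on the weighted graph of Fig.~\ref{fig:Walk}. Its
output is
\begin{align}
\label{eq:Step}
X_t = S_{t+1} - S_t ~,
\end{align}
so we call it the \emph{Step Process}.

\begin{figure}[h]
\begin{tikzpicture}[st/.style={circle,draw,minimum size=7mm}]
\node[st] (s0) at (0,0) {$0$};
\node[st] (s1) at (2,0) {$1$};
\node[st] (s2) at (4,0) {$2$};
\node[st] (s3) at (6,0) {$3$};
\node (s4) at (8,0) {$\cdots$};
\draw (s0) to[out=145,in=215,looseness=7] node[left] {$a_0$} (s0);
\draw (s0) -- node[above] {$a_1$} (s1);
\draw (s1) -- node[above] {$a_2$} (s2);
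\draw (s2) -- node[above] {$a_3$} (s3);
\draw (s3) -- node[above] {$a_4$} (s4);
\end{tikzpicture}
\caption{The generator of the Step Process. The walk picks an edge at its current
vertex with probability proportional to the edge's weight, crosses it, and emits
its displacement. Only the loop emits $0$.}
\label{fig:Walk}
\end{figure}

\begin{Cla}
\label{cla:Ergodic}
The HMM is invariant and unifilar, and its output is ergodic.
\end{Cla}

\begin{proof}
Under $\pi$, state $n$ receives mass $a_{n+1}$ from its right neighbor and mass
$a_n$ from its left neighbor, or from the loop if $n = 0$. Hence $\pi T = \pi$.
The chain is irreducible, so $(S_t)$ is ergodic. By Eq.~(\ref{eq:Step}), $(X_t)$
is ergodic too, and $S_t$ and $X_t$ determine $S_{t+1}$.
\end{proof}

\begin{Cla}
\label{cla:Readable}
The HMM is exact and readable from both sides.
\end{Cla}

\begin{proof}
Since $\PP(X_0 = 0) = a_0 > 0$, ergodicity implies that almost every future
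contains a $0$. And $X_k = 0$ forces $S_k = S_{k+1} = 0$, which proves exactness.

The probability that $\Future^t$ contains a $0$ thus tends to $1$, and by
stationarity the same holds for $\Past^t$. If $X_{-j}$ is the last $0$ in
$\Past^t$ and $X_k$ is the first $0$ in $\Future^t$, then summing
Eq.~(\ref{eq:Step}) gives
\begin{align}
X_{-j} + \cdots + X_{-1} \;=\; S_0 \;=\; -(X_0 + \cdots + X_k) ~.
\end{align}
Take the left side as $f_t$ and the right side as $g_t$, with arbitrary values on
words that contain no $0$ or have probability zero.
\end{proof}

\begin{Cla}
\label{cla:Entropy}
$H[\pi] = \infty$.
\end{Cla}

\begin{proof}
The $\pi_n$ decrease and sum to $1$, so $\pi_n \leq 1/(n+1)$. Therefore
\begin{align*}
H[\pi] \geq \sum_{n \geq 0} \pi_n \log(n+1)
  \geq c \sum_{n \geq 0} \frac{\log(n+1)}{(n+2)\log^2(n+2)} = \infty ~.
\end{align*}
\end{proof}

\begin{Prop}
\label{prop:Step}
The Step Process is ergodic, has $\EE = \infty$, and is generated by an invariant,
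unifilar, exact, countable-state HMM over three symbols.
\end{Prop}

\begin{proof}
Combine Claims \ref{cla:Ergodic}--\ref{cla:Entropy} with
Prop.~\ref{prop:Readable}.
\end{proof}

Propositions \ref{prop:Cycles} and \ref{prop:Step} together prove the theorem.

\begin{Rem}
If exactness is not required, the same construction works with two symbols.
Delete the loop by setting $a_0 = 0$, and renormalize. Claim~\ref{cla:Ergodic} is
unaffected, and Claim~\ref{cla:Entropy} follows as before from $\pi_n \leq 1/n$
for $n \geq 1$. In the manner of Loynes' formula for a queue \cite{Loy}, put
\begin{align*}
f_t = \max_{0 \leq k \leq t} \, \sum_{s=-k}^{-1} X_s
    = S_0 - \min_{0 \leq k \leq t} S_{-k} ~, \qquad
g_t = \max_{0 \leq k \leq t} \, \sum_{s=0}^{k-1} (-X_s)
    = S_0 - \min_{0 \leq k \leq t} S_k ~.
\end{align*}
By ergodicity, both minima vanish with probability tending to $1$. So again
$\EE = H[\pi] = \infty$.
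\end{Rem}

\section{Conclusion}

The excess entropy of an invariant HMM is at most $H[\pi]$, and the bound is
attained whenever the state can be read from both sides. The Step Process attains
it because steps can be summed in either direction of time. The existence of an
ergodic infinitary process with a unifilar, countable-state generator thus comes
down to the convergence of $\sum 1/(n \log^2 n)$ and the divergence of
$\sum 1/(n \log n)$. We have not estimated how fast $I[\Past^t;\Future^t]$ grows
for the Step Process. For countable-state examples with power-law growth, see
Ref.~\cite{Deb}.

\appendix

\section{}
\label{app:A}

\begin{proof}[Proof of Prop.~\ref{prop:Readable}]
Number the states $0,1,2,\ldots$ and fix $m$. Let $U_t$, $V_t$, and $R$ be the
minima of $m$ with $f_t(\Past^t)$, $g_t(\Future^t)$, and $S_0$, respectively. The
law of $(U_t,V_t)$ converges to that of $(R,R)$, and mutual information is a
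continuous function of a law on the finite set $\{0,\ldots,m\}^2$. By data
processing,
\begin{align*}
\EE \geq \lim_{t \to \infty} I[U_t;V_t] = H[R]
    \geq \sum_{n < m} \pi_n \log \frac{1}{\pi_n} ~.
\end{align*}
Letting $m \to \infty$ gives $\EE \geq H[\pi]$. Conversely, past and future are
independent given $S_0$, so
$I[\Past^t;\Future^t] \leq I[S_0;\Future^t] \leq H[\pi]$ for every $t$.
\end{proof}

\section{}
\label{app:B}

Although the theorem does not require it, we also rederive the estimate of
Ref.~\cite{TC} for the Branching Copy Process. Cutting that process at the visits
to its root state exhibits it as a stationary concatenation of i.i.d.\ blocks.
With probability $p \in (0,1)$, a block is the single symbol $4$. Otherwise it is
a uniformly random word $u \in \{0,1\}^N$, where $\PP(N \geq m) = 1/m^2$ for
$m \geq 1$, followed by a copy of $u$ with $0,1$ written as $2,3$. The mean block
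length $\ell$ is finite. Set $C = (1-p)/\ell$.

We use two standard facts. First, by the renewal--reward formula, a word that
cannot straddle a block boundary has probability equal to its expected number of
occurrences in one block, divided by $\ell$. Second, with
$\hmu(t+1) = H[X_0 | \Past^t]$ and $\hmu = H[X_0 | \Past]$, every stationary
finite-alphabet process satisfies $\EE = \sum_{t \geq 0} (\hmu(t+1) - \hmu)$
\cite{CF}.

\begin{Prop}
For every $p \in (0,1)$ and $t \geq 0$, the Branching Copy Process satisfies
$\hmu(t+1) - \hmu \geq C/(t+1)$. In particular, $\EE = \infty$.
\end{Prop}

\begin{proof}
Let $A$ be the event that $X_{-t}, \ldots, X_0$ all lie in $\{2,3\}$. No block
begins with $2$ or $3$, so the first fact applies to each word in
$\{2,3\}^{t+1}$. It shows that these words are equally likely and that
\begin{align*}
\PP(A) = C \, \mathbb{E}\big[(N-t)^+\big] = C \sum_{m > t} \frac{1}{m^2}
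       \geq \frac{C}{t+1} ~.
\end{align*}
Let $Z$ be the indicator of $X_0 \in \{2,3\}$. The pair $(\Past^t,Z)$ determines
whether $A$ occurs. Given any value of this pair for which it does, $X_0$ is
uniform on $\{2,3\}$. It is then also a function of $\Past$, which displays $u$
and how much of $u$ has been copied. Since $Z$ is a function of $X_0$, the chain
rule gives
\begin{align*}
\hmu(t+1) - \hmu = I[X_0 ; \Past \,|\, \Past^t]
  \geq I[X_0 ; \Past \,|\, \Past^t, Z] \geq \PP(A) ~.
\end{align*}
Summing over $t$ gives $\EE = \infty$.
\end{proof}

\end{document}
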